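# Nested and Interlocked Alignment Chains: The Exact Scope of the Chain Bound for Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Sadeghi proved that a weighted alignment chain with $m$ towers of heights $h_1,\dots,h_m$ limits the symmetric rate of single-server index coding to $m/(1+m+\sum_j h_j)$, provided that its crossing towers cover disjoint parts of the chain. We determine how far this condition can be relaxed. The sum-rate form of the bound holds for all codes if and only if the towers are nested. It holds for all linear codes if and only if no two towers cover each other. For towers of equal height, the same equivalences hold for the symmetric rate. For towers that overlap in pairs at their widest floors, we prove a weighted bound for all codes. Unlike the earlier chain bounds, it can be strictly tighter than the polymatroidal bound. One ten-message chain has linear symmetric capacity $3/10$, symmetric capacity between $0.3022$ and $7/23$, and polymatroidal bound at least $4/13$.

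## I. Introduction

In index coding [1], [2], a server broadcasts to receivers that each want one message and already know some of the others. Two converse bounds are standard. The maximum acyclic induced subgraph (MAIS) bound [3] is simple but often loose. The polymatroidal (PM) bound [4] collects the consequences of Shannon-type inequalities in a linear program of exponential size.

Bounds from alignment chains, which go back to Maleki, Cadambe and Jafar [5], give short certificates instead. Liu and Sadeghi [6] placed a tower of receivers on each edge of a chain and let the upper floors of a tower reach over neighboring edges. Their main theorem requires the towers that do so to cover disjoint sets of edges. Their later acyclic chains [7] take sets of messages as components, which permits recursion. All these bounds follow from Shannon-type inequalities, so none is tighter than the PM bound.

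We keep the towers of [6], allow sets as components, and remove the disjointness requirement. We treat the single-server problem and prove the following.

1. The chain bound holds unchanged when towers are *nested*, to any depth. When towers also *interlock* in pairs, it holds with a weight $3/2$ for each overlap (Theorem 1). This bound can beat the PM bound. Its gain over the MAIS bound can exceed that of the PM bound by a factor exponential in the number of messages (Propositions 3 and 4).
2. For linear codes, the unweighted bound holds whenever no two towers cover each other (Theorem 2).
3. Both conditions for the unweighted bound are necessary. This holds for every arrangement of towers in the sum-rate form, and for every arrangement with equal heights in the symmetric form (Theorem 3).

As a consequence, nonlinear codes achieve a higher symmetric rate than all linear codes on a unicast problem with ten messages. The smallest earlier example that we know of has 36 messages [8].

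The starting point is that, for two overlapping towers, the chain bound reduces to Ingleton's inequality [9]. Our tools come from earlier work. Sun and Jafar [10] applied the Zhang–Yeung inequality [11] to index coding, and the combination of two copies of it that we use appears, for one nine-message problem, in [6, Appendix E]. The linear converse follows the common-information method of [12]. The distribution that violates Ingleton's inequality is from [13], and Chan and Grant [14] used such violations to separate linear from nonlinear network codes.

*Notation:* We write $[a:b]$ for the integers from $a$ to $b$, and $[b]=[1:b]$. For a set function $g$, let $g(Q|P)=g(P\cup Q)-g(P)$. Inside $g$, juxtaposition denotes union. A *polymatroid* is a monotone submodular set function that vanishes on $\emptyset$.

## II. System Model

The messages $X_i$, $i\in[n]$, are independent and uniform on $\mathcal X^{u_i}$ for a finite alphabet $\mathcal X$. The server broadcasts a function $Y\in\mathcal X^r$ of them. Receiver $i$ knows $X_{A_i}$, where $A_i\subseteq[n]\setminus\{i\}$, and must decode $X_i$. Its interfering messages are $B_i=[n]\setminus(A_i\cup\{i\})$. For nonempty $K\subseteq[n]$, put $B_K=\bigcap_{k\in K}B_k$.

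A tuple $\mathbf R=(R_i)$ is *achievable* if there are codes with $R_i\le u_i/r$ and arbitrarily small error probability. It is *linearly achievable* if the alphabets can be taken to be finite fields and the encoders linear. The capacity region $\mathscr C$ is the closure of the set of achievable tuples. It is convex and does not depend on the alphabet [2]. The suprema of the achievable and linearly achievable symmetric rates are $C_{\rm sym}$ and $C^{\rm lin}_{\rm sym}$.

Let $\mathscr C(K)$ be the capacity region of the subproblem with messages $K$ and side information $A_k\cap K$. Given $\mathbf R$, the channel capacity that this subproblem needs is
$$\rho(K)=\inf\{c>0:\ (R_k/c)_{k\in K}\in\mathscr C(K)\}.$$
In particular, $\rho(\{k\})=R_k$.

A *clique* is a set $Q$ with $Q\cap B_i=\emptyset$ for all $i\in Q$. Broadcasting the sum of its messages serves each of them at rate $1$.

## III. Preliminaries

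We first separate the shape of a chain from the messages placed on it.

**Definition 1 (Pattern).** A *pattern* of length $m$ has positions $[m+1]$ and edges $[m]$, where edge $j$ joins positions $j$ and $j+1$. Edge $j$ carries a *tower* with $h_j\ge1$ floors. Floor $\ell$ has endpoints $s_{\ell,j}$ and $t_{\ell,j}$, where
$$j=s_{1,j}\ge\dots\ge s_{h_j,j}\ge1,\qquad j+1=t_{1,j}\le\dots\le t_{h_j,j}\le m+1 .$$
The *coverage* of floor $\ell$ is the edge set $[s_{\ell,j}:t_{\ell,j}-1]$. The *total coverage* $G_j$ is the coverage of the top floor. Tower $j$ *covers* tower $e$ if $e\in G_j\setminus\{j\}$. The *gaps* of tower $j$ are the nonempty sets among
$$[s_{\ell,j}:s_{\ell-1,j}-1],\quad [t_{\ell-1,j}:t_{\ell,j}-1],\qquad \ell\in[2:h_j].$$
They partition $G_j\setminus\{j\}$.

**Definition 2 (Chain).** A *chain* with a given pattern consists of nonempty message sets $I_1,\dots,I_{m+1}$ and $K_{\ell,j}$, called its components, such that

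1. $I_1\subseteq B_{I_{m+1}}$ or $I_{m+1}\subseteq B_{I_1}$;
2. $I_{s_{\ell,j}}\cup I_{t_{\ell,j}}\cup K_{1,j}\cup\dots\cup K_{\ell-1,j}\subseteq B_{K_{\ell,j}}$ for all $j\in[m]$ and $\ell\in[h_j]$.

A message may occur in several components.

Call a pattern *disjoint* if the sets $G_j$ with $|G_j|\ge2$ are pairwise disjoint.

**Proposition 1 ([6, Theorem 2]).** If a problem contains a chain of single messages with a disjoint pattern, then
$$C_{\rm sym}\le\frac{m}{1+m+\sum_jh_j}.\tag{1}$$

The PM bound $R_{\rm PM}$ is the largest $R$ for which some polymatroid $g$ on $[n]$ has $g([n])\le1$ and $g(\{i\}|B_i)\ge R$ for all $i$. Requiring $g(\{i\}|B)=R$ for all $B\subseteq B_i$, as in [6], gives the same value: replace $g(S)$ by $\min_{T\subseteq S}\{g(T)+R|S\setminus T|\}$.

**Proposition 2 (Zhang–Yeung inequality [11]).** Any finite random variables $A,B,C,D$ satisfy
$$\begin{aligned}&3H(A,C)+3H(A,D)+3H(C,D)+H(B,C)+H(B,D)\\&\quad\ge H(A)+2H(C)+2H(D)+H(A,B)+H(B,C,D)+4H(A,C,D).\end{aligned}\tag{2}$$

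## IV. Main Results

### A. Necessary Conditions for All Codes

**Definition 3 (Relations Between Towers).** Two distinct towers $j,j'$ are

- *compatible* if $G_j\cap G_{j'}=\emptyset$, or if the total coverage of one lies in a single gap of the other;
- *interlocked* if their *overlap* $G_j\cap G_{j'}$ is nonempty, neither tower covers the other, and every floor of either tower whose coverage meets the overlap has the total coverage of its own tower.

**Definition 4 (Classes of Patterns).** A pattern is

- *nested* if every two towers are compatible;
- *paired* if every two towers are compatible or interlocked, and each tower is interlocked with at most one other;
- *one-way* if no two towers cover each other.

Disjoint patterns are nested, nested patterns are paired, and paired patterns are one-way. In a disjoint pattern, a gap contains only towers with $|G_e|=1$. In a nested pattern, it may contain any nested pattern.

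**Theorem 1.** Consider a chain with a paired pattern. Let $w_j=(3/2)^{\nu_j}$, where $\nu_j$ is the number of interlocked pairs whose overlap contains edge $j$, and put $w_0=w_{m+1}=1$. Every achievable tuple satisfies
$$\sum_{x\in[m+1]}\frac{w_{x-1}+w_x}{2}\,\rho(I_x)+\sum_{j\in[m]}w_j\sum_{\ell\in[h_j]}\rho(K_{\ell,j})\le\sum_{j\in[m]}w_j .\tag{3}$$
In particular,
$$C_{\rm sym}\le\frac{\sum_{j\in[m]}w_j}{1+\sum_{j\in[m]}w_j(1+h_j)}.\tag{4}$$
For an arbitrary one-way pattern, (3) and (4) hold with the weights defined recursively by $w_e=1+2\sum_{j\text{ covers }e}w_j$ for $e\in[m]$.

The proof is in Appendix A. For a nested pattern every $\nu_j$ is zero, so (4) becomes (1) and (3) becomes the *sum-rate form* of the chain bound:
$$\sum_{x\in[m+1]}\rho(I_x)+\sum_{j\in[m]}\sum_{\ell\in[h_j]}\rho(K_{\ell,j})\le m.\tag{5}$$
Each $\rho(K)$ may be replaced by any lower bound on it, including one from the theorem itself. Theorem 1 therefore contains Proposition 1 and its recursive extension to set components.

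### B. Necessary Conditions for Linear Codes

For linear codes, overlaps need no weights.

**Theorem 2.** For a chain with a one-way pattern, every linearly achievable tuple satisfies (5). In particular, $C^{\rm lin}_{\rm sym}\le m/(1+m+\sum_jh_j)$.

The proof is in Appendix B.

### C. The Conditions Cannot Be Weakened

**Definition 5 (Bare Problem).** The *bare problem* of a pattern has $n=1+m+\sum_jh_j$ distinct messages $i_x$ and $k_{\ell,j}$. Its interfering sets are $B_{i_1}=\{i_{m+1}\}$, $B_{i_{m+1}}=\{i_1\}$, $B_{i_x}=\emptyset$ for $x\in[2:m]$, and
$$B_{k_{\ell,j}}=\{i_{s_{\ell,j}},\,i_{t_{\ell,j}},\,k_{1,j},\dots,k_{\ell-1,j}\}.$$

These messages form a chain with the given pattern, for which (5) reads $\sum_iR_i\le m$. Put
$$\theta=\tfrac32-\tfrac34\log_23=0.3112\ldots$$

**Theorem 3.** Consider the bare problem of any pattern.

1. If the pattern is not one-way, a linear code achieves sum rate $m+1$.
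2. If the pattern is not nested, $\mathscr C$ contains a tuple with sum rate at least $m+\theta-\frac14>m$.
3. Suppose that all towers have the same height. Then $C_{\rm sym}\ge m/n$, with equality if and only if the pattern is nested. Also $C^{\rm lin}_{\rm sym}\ge m/n$, with equality if and only if the pattern is one-way.

The proof is in Appendix C. Together, the three theorems show that a pattern guarantees (5) for all codes exactly when it is nested, and for all linear codes exactly when it is one-way. With equal heights, every one-way pattern that is not nested gives a problem whose symmetric capacity requires nonlinear codes.

### D. Comparison with the Polymatroidal Bound

**Example 1.** Consider the following ten-message problem, written as $(i\,|\,B_i)$:
$$\begin{gathered}(1|4),\ (2|-),\ (3|-),\ (4|1),\ (5|1,2),\ (6|1,3,5),\\(7|2,3),\ (8|2,3,7),\ (9|3,4),\ (10|2,4,9).\end{gathered}$$
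It is a bare problem with messages $1,2,3,4$ at the positions and towers $(5,6)$, $(7,8)$, $(9,10)$. The first and third towers are interlocked, and their overlap is the middle edge. Hence $(w_1,w_2,w_3)=(1,\frac32,1)$.

**Proposition 3.** The problem in Example 1 satisfies
$$C^{\rm lin}_{\rm sym}=\frac3{10}\ <\ \frac{2+4\theta}{7+12\theta}\ \le\ C_{\rm sym}\ \le\ \frac7{23}\ <\ \frac4{13}\ \le\ R_{\rm PM}.$$

Here Theorem 1 is strictly tighter than the PM bound, and hence than all the bounds of [5]–[7].

With a factor $w$ in place of $3/2$, the bound (4) for this problem would be $(2+w)/(7+3w)$. So Shannon-type inequalities cannot prove Theorem 1 with any factor below $2$, and the theorem is false with any factor below $4\theta=1.245\ldots$. We do not determine the best factor in $[4\theta,\frac32]$.

**Example 2.** For $k\ge1$, label the positions from left to right by $a_k,\dots,a_0,d_0,\dots,d_k$, and give every tower two floors. The second floor of the middle tower has endpoints $a_0,d_0$. For $p\in[k]$, the second floor over the edge $a_pa_{p-1}$ has endpoints $a_p,d_{p-1}$, and the second floor over $d_{p-1}d_p$ has endpoints $a_{p-1},d_p$. These two towers are interlocked, and the pattern is paired. The case $k=1$ is Example 1.

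**Proposition 4.** The bare problem of Example 2 has $6k+4$ messages and MAIS bound $1/3$. It satisfies
$$\frac1{R_{\rm PM}}-3\le2^{-k},\qquad\text{while Theorem 1 gives}\qquad\frac1{C_{\rm sym}}-3\ge\frac1{5(3/2)^k-4}.$$

Both gains tend to zero, but the second is at least $\frac15(4/3)^k$ times the first. Propositions 3 and 4 are proved in Appendix D.

## Appendix A: Proof of Theorem 1

We begin with a standard random coding statement, closely related to the multiletter description of $\mathscr C$ in [2].

**Lemma 1.** Let $U_1,\dots,U_n$ be independent finite random variables, and let $Y$ be a finite random variable jointly distributed with them. If $c>0$ and $c\ge I(U_{[n]};Y)$, then $\big(I(U_i;Y|U_{A_i})/c\big)_{i\in[n]}\in\mathscr C$.

*Proof.* Measure information in bits, and fix $\delta>0$ and a large block length $N$. For each $i$, draw $2^{N(I(U_i;Y|U_{A_i})-\delta)}$ codewords i.i.d. from the law of $U_i$, or one codeword if the exponent is negative. Independently draw $2^{N(c+\delta)}$ sequences i.i.d. from the law of $Y$.

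The server broadcasts the index of a $Y$-sequence that is jointly typical with the $n$ codewords selected by the messages. By the covering lemma [15, Ch. 3], one exists with probability tending to $1$.

Receiver $i$ looks for the unique codeword that is jointly typical with this sequence and with the codewords of its side information. The correct codeword passes this test. Each incorrect one is independent of the sequences it is tested against, and $I(U_i;Y,U_{A_i})=I(U_i;Y|U_{A_i})$. By the packing lemma [15, Ch. 3], the error probability tends to $0$. Let $\delta\to0$. ∎

For a polymatroid $g$, define
$$D(P,Q)=g(PQ)-\tfrac12g(P)-\tfrac12g(Q)=\tfrac12\big(g(P|Q)+g(Q|P)\big).$$
Since $g(Q|P)\le g(S|P)+g(Q|S)$ for all $P,Q,S$, the function $D$ satisfies the triangle inequality. For four sets $a,b,c,d$, the Ingleton expression is
$$\begin{aligned}\mathrm{Ing}(a,b,c,d)={}&g(ab)+g(ac)+g(bc)+g(bd)+g(cd)\\&-g(b)-g(c)-g(ad)-g(abc)-g(bcd).\end{aligned}$$

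**Lemma 2.** If $\mathbf R$ is achievable, there is a polymatroid $g\le1$ on $[n]$ such that
$$g(K|P)\ge\rho(K)\quad\text{whenever }P\subseteq B_K,\tag{6}$$
$$\mathrm{Ing}(a,b,c,d)\ge-\tfrac12D(b,c)\quad\text{for all }a,b,c,d\subseteq[n].\tag{7}$$

*Proof.* For a single code, put $g(S)=H(Y|X_{S^c})/r$, with entropies to base $|\mathcal X|$. This is a polymatroid bounded by $1$ [6, Appendix A]. Take codes whose error probability tends to $0$, and pass to a subsequence along which these functions converge. We show that the limit has both properties.

For (6), apply Lemma 1 to the subproblem $K$, with $U_k=X_k$ and with $Y'=(Y,X_{(K\cup P)^c})$ in place of $Y$. For each code, $I(X_K;Y')=r\,g(K|P)$. Since $A_k\cap P=\emptyset$, the pair $(Y',X_{A_k\cap K})$ contains everything that receiver $k$ uses. Fano's inequality gives
$$I(X_k;Y'|X_{A_k\cap K})\ge r(R_k-o(1)).$$
Hence $(R_k/c)_{k\in K}\in\mathscr C(K)$ for every $c$ above the limiting value of $g(K|P)$.

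We prove (7) for each code. Identify $\mathcal X$ with a cyclic group. Let $\xi_0$ be a uniform message tuple. Let $\xi_a,\xi_b,\xi_c,\xi_d$ be uniform on the tuples that vanish outside $a,b,c,d$, respectively. Take all five independent and feed their sum to the encoder.

For a sublist $T$ of $(a,b,c,d)$, let $\bar T$ be the union of the remaining sets. Given $(\xi_0,\xi_T)$, the messages outside $\bar T$ are fixed and those in $\bar T$ are independent and uniform. Therefore
$$H(\xi_T|Y,\xi_0)=\sum_{v\in T}H(\xi_v)+r\,g(\bar T)-H(Y|\xi_0).$$
Apply (2), conditionally on $(Y,\xi_0)$, to $(A,B,C,D)=(\xi_b,\xi_c,\xi_a,\xi_d)$. Counted with multiplicity, each side of (2) has eleven terms, and each variable occurs equally often on the two sides. So only the $g$-terms remain:
$$\begin{aligned}&3g(cd)+3g(ac)+3g(bc)+g(bd)+g(ab)\\&\quad\ge g(acd)+2g(bcd)+2g(abc)+g(ad)+g(b)+4g(c).\end{aligned}$$
Add the same inequality with $b$ and $c$ exchanged, and use $g(acd),g(abd)\ge g(ad)$. The result is $4\,\mathrm{Ing}(a,b,c,d)+2D(b,c)\ge0$. ∎

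Fix this $g$ and a chain. For an edge interval $J=[x:y-1]$, write $D(J)=D(I_x,I_y)$. For each tower, put
$$\kappa_j=\sum_{\ell\in[h_j]}\rho(K_{\ell,j}),\qquad \varepsilon_j=1-\kappa_j-\tfrac12g(I_j)-\tfrac12g(I_{j+1}).$$

**Lemma 3.** Every tower $j$ satisfies
$$D(G_j)\le\varepsilon_j+\sum_\Gamma D(\Gamma),\tag{8}$$
where $\Gamma$ ranges over its gaps. If $j<j'$ are interlocked with overlap $O$, then
$$D(G_j\cup G_{j'})\le\varepsilon_j+\varepsilon_{j'}+\tfrac32D(O)+\sum_\Gamma D(\Gamma\setminus O),\tag{9}$$
where $\Gamma$ ranges over the gaps of both towers and empty sets contribute $0$.

*Proof.* Drop the index $j$ from the floors. Let $S_\ell=I_{s_\ell}\cup I_{t_\ell}$ and $K_{[\ell]}=K_1\cup\dots\cup K_\ell$. By (6), $g(K_1|S_1)\ge\rho(K_1)$, and for $\ell\ge2$,
$$\begin{aligned}g(K_{[\ell]}|S_\ell)&\ge\rho(K_\ell)+g(K_{[\ell-1]}|S_\ell)\\&\ge\rho(K_\ell)+g(K_{[\ell-1]}|S_{\ell-1})-g(S_\ell|S_{\ell-1}).\end{aligned}$$
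Summing over $\ell$ and using $g(S_h)+g(K_{[h]}|S_h)\le1$ gives
$$\kappa_j+g(S_h)\le1+\sum_{\ell=2}^hg(S_\ell|S_{\ell-1}).\tag{10}$$
By submodularity,
$$g(S_\ell|S_{\ell-1})\le g(I_{s_\ell}|I_{s_{\ell-1}})+g(I_{t_\ell}|I_{t_{\ell-1}}).\tag{11}$$
Substitute (11) into (10) and write each term as $g(Q|P)=D(P,Q)+\frac12g(Q)-\frac12g(P)$. The halves telescope, and (8) follows.

For (9), write $G_j=[x_1:x_3-1]$ and $G_{j'}=[x_2:x_4-1]$. Neither tower covers the other, so $x_1\le j<x_2<x_3\le j'<x_4$. Let $a,b,c,d$ be $I_{x_1},I_{x_2},I_{x_3},I_{x_4}$.

Let $p$ be the lowest floor of tower $j$ whose coverage meets $O$. Then $p\ge2$ and $t_{p-1}\le x_2$, and the definition of interlocking gives $S_\ell=a\cup c$ for all $\ell\ge p$. Thus $O$ is a final segment of a gap of $j$. In (10), the terms with $\ell>p$ vanish. Use (11) for $\ell<p$, and for $\ell=p$ use
$$g(S_p|S_{p-1})\le g(a|I_{s_{p-1}})+g(b|I_{t_{p-1}})+g(c|ab).$$
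The same telescoping gives
$$g(ab)+g(ac)-g(abc)-\tfrac12g(a)-\tfrac12g(b)\le\varepsilon_j+\sum_{\Gamma\text{ gap of }j}D(\Gamma\setminus O).$$
By symmetry,
$$g(cd)+g(bd)-g(bcd)-\tfrac12g(d)-\tfrac12g(c)\le\varepsilon_{j'}+\sum_{\Gamma\text{ gap of }j'}D(\Gamma\setminus O).$$
The two left sides add up to $D(a,d)+\mathrm{Ing}(a,b,c,d)-D(b,c)$. By (7), this is at least $D(a,d)-\frac32D(b,c)$. ∎

Call an edge interval $J$ *closed* if $G_e\subseteq J$ for every $e\in J$. A tower of $J$ is *outer* if no tower of $J$ covers it.

**Lemma 4.** In a one-way pattern, every nonempty closed interval $J$ has an outer tower $j$. The parts of $J$ to the left and right of $j$ are closed.

*Proof.* Let $j$ be the leftmost tower of $J$ that is not covered by a tower of $J$ to its right. Suppose that some $e\in J$ with $e<j$ covers $j$. By the choice of $j$, some $f\in J$ with $f>e$ covers $e$. If $f\le j$, then $e$ and $f$ cover each other. If $f>j$, then $f$ covers $j$. Both are impossible, so $j$ is outer. The total coverage of every other tower of $J$ is an interval in $J$ that avoids $j$, which proves the second claim. ∎

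*Proof of Theorem 1.* First let the pattern be paired. For a closed interval $J$, define $w^J_e$ like $w_e$, counting only interlocked pairs with both towers in $J$. We prove by induction on $|J|$ that
$$D(J)\le\sum_{e\in J}w^J_e\,\varepsilon_e.\tag{12}$$

*Gaps are closed.* Let $e$ lie in a gap $\Gamma$ of $j$. Since $j$ covers $e$, the two towers are not interlocked, so they are compatible. Their total coverages meet, and $G_j$ cannot lie in a gap of $e$ because it contains $e$. Hence $G_e\subseteq\Gamma$.

*Blocks.* Passing from a tower to one that covers it therefore strictly enlarges the total coverage. So every edge of $J$ lies in the total coverage of an outer tower. Two outer towers are either interlocked or have disjoint total coverages. Hence $J$ splits into consecutive *blocks*, each equal to $G_j$ for one outer tower or to $G_j\cup G_{j'}$ for an interlocked outer pair.

*Pieces.* The *pieces* of a block of the first kind are the gaps of $j$. The pieces of a block of the second kind are $O$ and the nonempty intervals $\Gamma\setminus O$ in (9). The pieces partition the non-outer edges of $J$.

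All pieces are closed. For $O$ this holds because it is the intersection of two gaps. Now let $e\in\Gamma\setminus O$, where $\Gamma$ is a gap of $j$, say. Neither of $e$ and $j'$ covers the other. They are not interlocked, because $j'$ is already interlocked with $j$. Hence $G_e\cap G_{j'}=\emptyset$, and so $G_e\subseteq\Gamma\setminus O$.

*Weights.* For an outer tower $j$, each piece is contained in $G_j$ or disjoint from it. Consequently, an interlocked pair in $J$ either consists of two outer towers or lies within one piece. So $w^J_e=1$ for outer towers. For $e$ in a piece $P$, we have $w^J_e=\frac32w^P_e$ if $P$ is the overlap of an outer pair, and $w^J_e=w^P_e$ otherwise.

Apply the triangle inequality across the blocks, Lemma 3 to each block, and the induction hypothesis to each piece. This proves (12). For $J=[m]$ it gives
$$D(I_1,I_{m+1})\le\sum_{j\in[m]}w_j\varepsilon_j.\tag{13}$$

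Next let the pattern be any one-way pattern. Repeated use of Lemma 4 shows that the covering relation has no cycle, so the recursive weights are well defined. By (8) and the triangle inequality,
$$D(\{j\})\le D(G_j)+\sum_{e\in G_j\setminus\{j\}}D(\{e\})\le\varepsilon_j+2\sum_{e\in G_j\setminus\{j\}}D(\{e\}).$$
Multiply by $w_j$ and sum over $j$. This gives $\sum_eD(\{e\})\le\sum_jw_j\varepsilon_j$, and hence (13) again.

In both cases all weights are at least $1$, and (13) rearranges to
$$\begin{aligned}&g(I_1I_{m+1})+\frac{w_1-1}2g(I_1)+\frac{w_m-1}2g(I_{m+1})\\&\quad+\sum_{x=2}^m\frac{w_{x-1}+w_x}2g(I_x)+\sum_{j\in[m]}w_j\kappa_j\le\sum_{j\in[m]}w_j .\end{aligned}$$
By (6), $g(I_x)\ge\rho(I_x)$. By (6) and Condition 1 of Definition 2, $g(I_1I_{m+1})\ge\rho(I_1)+\rho(I_{m+1})$. This proves (3). At a symmetric rate $R$, every component has $\rho\ge R$, which gives (4). ∎

## Appendix B: Proof of Theorem 2

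Write a linear code as $Y=\sum_iM_iX_i\in\mathbb F^r$. Let $V(S)$ be the sum of the column spaces of the matrices $M_i$, $i\in S$. The set function of this code is $g(S)=\dim V(S)/r$. Put
$$W_{x,y}=\bigcap_{z=x}^yV(I_z),\qquad\tau_j=r-r\sum_{\ell\in[h_j]}g\big(K_{\ell,j}\,\big|\,I_{s_{\ell,j}}I_{t_{\ell,j}}K_{1,j}\cdots K_{\ell-1,j}\big).$$
We prove by induction that every closed interval $[x:y-1]$ satisfies
$$\sum_{z=x}^y\dim V(I_z)-\dim W_{x,y}\le\sum_{j=x}^{y-1}\tau_j.\tag{14}$$
For $x=y$ both sides vanish.

Otherwise, take an outer tower $j$ from Lemma 4, and let $W=W_{x,j}+W_{j+1,y}$. Every floor of this tower has $x\le s_{\ell,j}\le j<t_{\ell,j}\le y$. Hence $W\subseteq V(I_{s_{\ell,j}}\cup I_{t_{\ell,j}})$ for every $\ell$.

Add the spaces $V(K_{1,j}),\dots,V(K_{h_j,j})$ to $W$ in this order. By the inclusion just shown, step $\ell$ raises the dimension by at least $r$ times the $\ell$th summand in the definition of $\tau_j$. The final dimension is at most $r$. Therefore
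$$\dim W_{x,j}+\dim W_{j+1,y}-\dim W_{x,y}=\dim W\le\tau_j .$$
Adding (14) for the closed intervals $[x:j-1]$ and $[j+1:y-1]$ completes the induction.

Apply (14) to $[m]$, and use $W_{1,m+1}\subseteq V(I_1)\cap V(I_{m+1})$. This gives
$$g(I_1I_{m+1})+\sum_{x=2}^mg(I_x)\le\sum_{j\in[m]}\frac{\tau_j}{r}.$$
Pass to the limit along a sequence of linear codes, as in Lemma 2. By (6), the left side is then at least $\sum_x\rho(I_x)$, and the right side is at most $m-\sum_j\kappa_j$. This is (5). ∎

## Appendix C: Proof of Theorem 3

*Part 1.* Let $j<j'$ cover each other. The top floors of both towers have their left endpoint at most $j$ and their right endpoint at least $j'+1$. Take the messages on these two floors, the messages $i_{j+1},\dots,i_{j'}$, and the first-floor messages of all towers outside $[j:j']$. They form a clique of size $m+1$.

*Part 2.* By Part 1, we may assume that the pattern is one-way. Let $j<j'$ be towers that are not compatible. After reflecting the pattern if necessary, $j'$ does not cover $j$. Thus $G_{j'}$ lies to the right of edge $j$.

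Let $p\ge2$ be the lowest floor of tower $j$ whose coverage $F$ meets $G_{j'}$. We have $G_{j'}\not\subseteq F$, since otherwise $G_{j'}$ would lie in a gap of $j$. So we can choose edges
$$e_1=j\ <\ e_2\in F\cap G_{j'}\ <\ e_3\in G_{j'}\setminus F,\qquad\text{with }j'\in\{e_2,e_3\}.$$
These edges cut the positions into four consecutive classes, which we label $a,b,c,d$. Floor $p$ of tower $j$ has its endpoints in classes $a$ and $c$. The top floor of tower $j'$ has its endpoints in classes $b$ and $d$.

Let $Z_b,Z_c$ be independent uniform bits, and let $Z_a=\min(Z_b,Z_c)$ and $Z_d=\max(Z_b,Z_c)$. Regard $Z$ as a vector in $\mathbb F_2^E$, where $E=\{a,b,c,d\}$. Define
$$\gamma(S)=|S|+H(Z_{E\setminus S})-2,\qquad S\subseteq E,$$
with entropy in bits. Direct computation gives $\gamma(\emptyset)=0$ and the following values.

| $S$ | $\gamma(S)$ |
|---|---|
| one element | $1$ |
| any pair other than $ad$ | $3/2$ |
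| $abc$ or $bcd$ | $3/2+\theta$ |
| any set containing $ad$ | $2$ |

We assign to each message $i$ a support $\Sigma_i\subseteq E$, listed below. Let $U_i$ be uniform on the vectors supported on $\Sigma_i$. Take these vectors and $Z$ independent, and put $Y=Z+\sum_iU_i$. Then $I(U_{[n]};Y)=4-H(Z)=2$.

The sum of $Z$ and an independent uniform vector supported on $S$ has entropy $\gamma(S)+2$. Hence
$$I(U_i;Y|U_{A_i})=\gamma\Big(\Sigma_i\,\Big|\bigcup_{k\in B_i}\Sigma_k\Big).$$

| Message | Support | $I(U_i;Y\mid U_{A_i})$ |
|---|---|---|
| $i_x$ | the class of $x$ | $1$ |
| $k_{1,j}$ | $\{a,c\}$ | $\theta$ |
| $k_{1,j'}$ | $\{b,d\}$ | $\theta$ |
| $k_{p,j}$ and $k_{h_{j'},j'}$ | $E$ | $1/2$ each |
| $k_{1,e}$ for $e\in\{e_2,e_3\}\setminus\{j'\}$ | $E$ | $1/2$ |
| $k_{1,e}$ for $e\notin\{e_1,e_2,e_3\}$ | $E$ | $1$ |
| all others | $\emptyset$ | $0$ |

The total over all messages is
$$(m+1)+2\theta+\tfrac32+(m-3)=2m+2\theta-\tfrac12 .$$
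Lemma 1 with $c=2$ gives the claim.

*Part 3.* The following sets are cliques of size $m$:

- $P_j=\{i_1,\dots,i_j\}\cup\{k_{1,e}:e>j\}$, for $j\in[m]$;
- $Q_j=\{i_{j+1},\dots,i_{m+1}\}\cup\{k_{1,e}:e<j\}$, for $j\in[m]$;
- the *transversals*, which contain one message from each tower.

We show that the all-ones vector $\mathbf 1$ is an interior point of the cone generated by their indicator vectors.

The vector $\mathbf 1-\frac1m\sum_j(\mathbf 1_{P_j}+\mathbf 1_{Q_j})$ vanishes on every $i_x$ and is positive on every floor. Since the heights are equal, it has the same total on each tower. Using product weights, it is therefore a combination of all the transversals with strictly positive coefficients. So $\mathbf 1$ is a strictly positive combination of all the listed cliques.

The indicator vectors also span $\mathbb R^n$. Indeed, let $v$ be orthogonal to all of them. The transversals force $v$ to be a constant $c_j$ on tower $j$, with $\sum_jc_j=0$. Orthogonality to $\mathbf 1_{P_j}+\mathbf 1_{Q_j}$ gives $c_j=\sum_xv(i_x)$ for every $j$, so all $c_j$ vanish. The sets $P_j$ and $Q_j$ then force $v=0$. This proves that $\mathbf 1$ is interior.

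The coefficients in any such representation of $\mathbf 1$ add up to $n/m$. Time sharing among the cliques therefore gives $C_{\rm sym}\ge C^{\rm lin}_{\rm sym}\ge m/n$. Theorems 1 and 2 give the two cases of equality.

Finally, let $\mathbf R\in\mathscr C$ have sum rate $\sigma>m$. For small $\delta>0$, we can write $\mathbf 1=\delta\mathbf R+\sum_Q\lambda_Q\mathbf 1_Q$ with $\lambda_Q\ge0$, where $Q$ ranges over the listed cliques. The total time used is
$$\delta+\sum_Q\lambda_Q=\delta+\frac{n-\delta\sigma}m<\frac nm .$$
Hence $C_{\rm sym}>m/n$. Part 2 supplies such an $\mathbf R$ when the pattern is not nested. When it is not one-way, take $\mathbf R$ from Part 1. Then every code in the time sharing is binary and linear, so $C^{\rm lin}_{\rm sym}>m/n$. ∎

## Appendix D: Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Theorem 3 gives $C^{\rm lin}_{\rm sym}=3/10$, and Theorem 1 gives $C_{\rm sym}\le7/23$.

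In time $2$, the code from Part 2 of Appendix C delivers the amounts
$$\big(1,1,1,1,\theta,\tfrac12,\tfrac12,0,\theta,\tfrac12\big)$$
to receivers $1,\dots,10$. In addition, use the cliques

- $\{1,7,9\}$, $\{2,3,4\}$, $\{1,2,3\}$ and $\{4,5,7\}$, each for time $\theta$;
- $\{5,7,9\}$ and $\{5,8,9\}$, each for time $\frac12$;
- $\{6,8,10\}$, for time $\frac12+2\theta$.

Every receiver obtains $1+2\theta$ in total time $\frac72+6\theta$. This proves the lower bound on $C_{\rm sym}$.

For the PM bound, replace $\theta$ by $\frac12$, both in the table of $\gamma$ and in these times $\lambda_Q$. The function $\gamma$ is still a polymatroid: it is half the rank function of the Vámos matroid on its four pairs. Put
$$g(S)=\frac2{13}\Big(\gamma\Big(\bigcup_{i\in S}\Sigma_i\Big)+\sum_{Q:\,Q\cap S\ne\emptyset}\lambda_Q\Big).$$
This is a polymatroid with $g([10])=1$. The same count as before gives $g(\{i\}|B_i)=4/13$ for every $i$. ∎

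*Proof of Proposition 4.* The two towers with index $p$ have weight $(3/2)^{k-p}$, and the middle tower has weight $(3/2)^k$. The weights add up to $5(3/2)^k-4$, so (4) gives the bound on $C_{\rm sym}$.

For the PM bound, define $\gamma_p$ on $E_p=\{a_0,d_0,\dots,a_p,d_p\}$ recursively. Let $\gamma_0(S)=|S|$. For $S\subseteq E_{p-1}$, let
$$\begin{aligned}\gamma_p(S)&=\tfrac12\big(1+\gamma_{p-1}(S)\big)\ \text{ if }S\neq\emptyset,\qquad\gamma_p(\emptyset)=0,\\ \gamma_p(Sa_p)=\gamma_p(Sd_p)&=1+\tfrac12\gamma_{p-1}(S),\\ \gamma_p(Sa_pd_p)&=2 .\end{aligned}$$
By induction, $\gamma_p$ is a polymatroid with value $1$ on singletons and value $2$ on $E_p$. To see this, note first that each line is monotone and submodular in $S$. The increment of $a_p$ over $S$ is $1$ for $S=\emptyset$ and $\frac12$ otherwise. Its increment over $Sd_p$ is $1-\frac12\gamma_{p-1}(S)$, which is no larger. Both increments are nonnegative and nonincreasing in $S$. The same holds with $a_p$ and $d_p$ exchanged.

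For a tower whose floors have endpoint sets $S_1,S_2$, consider the quantity $\gamma_q(S_2)-\gamma_q(S_2|S_1)$. For a tower with index $p$, it equals $1$ at $q=p$. For the middle tower, it equals $2$ at $q=0$. Increasing $q$ by one maps a value $z$ to $(1+z)/2$. Hence every tower satisfies
$$\gamma_k(S_2)-\gamma_k(S_2|S_1)\le1+2^{-k}.\tag{15}$$

Give each message $i$ a support $\Sigma_i\subseteq E_k$ and a number $\mu_i\ge0$:

- a message at a position gets that position and $0$;
- a first-floor message gets $S_2$ and $1-\gamma_k(S_2|S_1)$;
- a second-floor message gets $E_k$ and $1+2^{-k}$.

With the empty maximum equal to $0$, the function
$$f(S)=\gamma_k\Big(\bigcup_{i\in S}\Sigma_i\Big)+\max_{i\in S}\mu_i$$
is a polymatroid with maximum value $3+2^{-k}$. We have $f(\{i\}|B_i)=1$ for the messages at the positions and on the first floors. By (15), $f(\{i\}|B_i)\ge1$ on the second floors. Therefore $1/R_{\rm PM}\le3+2^{-k}$.

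The messages of the middle tower and the message at $a_0$ form an acyclic set of size $3$. No larger acyclic set exists, since $1/R_{\rm PM}<4$. ∎
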